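\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\iota}

\begin{document}

\title{A Short Proof of Generic Uniqueness for the\\ Blind Phaseless Short-Time Fourier Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In ptychography and in laser pulse measurement, a signal and an unknown window must both be found from the magnitudes of a short-time Fourier transform. A theorem of Bendory, Edidin and Eldar states that a generic signal of length $N$ and a generic window of length $W$ are determined, up to trivial ambiguities, by fewer than $10(N+W)$ prescribed magnitudes. We give a short, self-contained proof, which uses fewer than $8N$ of the same measurements. It applies to every overlap between windows whenever the prescribed frequencies are distinct. This condition is implicit in the original argument, and an example shows that it cannot simply be dropped.

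The proof rests on two elementary facts about a single generic vector. The first says that its Fourier intensity and the modulus of one entry determine it up to phase and reflection; we prove this by testing a polynomial identity on monomials. The second says that, if the vector is long enough, $3d$ consecutive Fourier magnitudes detect any change to $d$ of its entries; this is a dimension count.
\end{abstract}

\section{Introduction}

The Fourier magnitudes of a one-dimensional signal do not determine it. A common remedy is to multiply the signal by overlapping translates of a window and to record the Fourier magnitudes of each product. In ptychography and in blind frequency-resolved optical gating (FROG), the window is unknown as well. The data are then called the blind phaseless short-time Fourier transform (STFT).

An early uniqueness result for such data needed quadratically many measurements~\cite{BSE}. Bendory, Edidin and Eldar~\cite[Theorem~III.6]{BEE} reduced this to a linear number. They recover the windowed sections one after another, and their argument has three substantial ingredients. A theorem of Beinert and Plonka~\cite{BP18} recovers a section from its Fourier intensity and one entry. An analysis of incidence varieties selects one of $2^L$ candidates for the first sections, where $L$ is the step size. Finally, a rank bound for a lifted linear system limits the number of frequencies needed in later sections. The treatment of the periodic model in~\cite{BCE} follows the same scheme, and we know of no other proof.

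In this paper we keep the recursion of~\cite{BEE} and replace all three ingredients. We prove the Beinert--Plonka theorem in a few lines, in a form that allows the given entry to be off by a fixed factor. Three applications of this statement determine the first sections. For long sections, a dimension count identifies the unknown entries directly, without reconstructing the Fourier intensity. The only outside result we use, beyond linear algebra and basic measure theory, is the Tarski--Seidenberg theorem, which lets us pass between ``almost every'' and ``generic.''

Section~\ref{sec:model} describes the model and Section~\ref{sec:main} states the theorem. Section~\ref{sec:partial} presents the two facts about a single vector. The proofs are in Section~\ref{sec:proofs}, and the Appendix recalls what we need about semialgebraic sets.

\section{Problem formulation}\label{sec:model}

All vectors are regarded as finitely supported sequences on $\mathbb Z$, and all intervals are intervals of integers. We write $\C^\Lambda$ for the sequences supported in $\Lambda$, and $\C^N=\C^{[0,N-1]}$. The Fourier transform of $f$ is $\hat f(\eta)=\sum_n f[n]\eta^n$, where $\eta$ lies on the unit circle $S^1$. An equality $|\hat f|=|\hat g|$ is understood to hold on all of $S^1$.

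Fix integers $0<L<W\le N$. The $m$th \emph{section} of a signal $x\in\C^N$ and a window $w\in\C^W$ is
\[
y_m[n]=x[n]\,w[mL-n].
\]
It is supported in the interval
\[
\Lambda_m=[\max(0,mL-W+1),\ \min(mL,N-1)],\qquad |\Lambda_m|\le\min(mL+1,W).
\]
The blind phaseless STFT consists of the numbers
\[
|\hat y[k,m]|=|\hat y_m(\eta_k)|,\qquad \eta_k=e^{-2\pi\I k/N},
\]
for $0\le k<N$ and $0\le m<M:=\lceil (N+W-1)/L\rceil$. The sections of a second pair $(x',w')$ are denoted by $y'_m$.

\section{Main results}\label{sec:main}

We use the notions of genericity and of trivial ambiguity from~\cite{BEE}.

\begin{defn}
A property holds for a \emph{generic} vector if it holds outside the zero set of a nonzero polynomial in the real and imaginary parts of the entries.
\end{defn}

For $\alpha,\beta\in S^1$ and nonzero $\lambda_0,\dots,\lambda_{L-1}\in\C$, the substitution
\begin{equation}\label{eq:group}
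x[n]\mapsto\alpha\beta^n\lambda_{n\bmod L}\,x[n],\qquad
w[n]\mapsto\beta^n\lambda_{(-n)\bmod L}^{-1}\,w[n]
\end{equation}
multiplies $y_m$ by $\alpha\beta^{mL}$. The \emph{swap} $(x,w)\mapsto(\overline w,\overline x)$ replaces $y_m[n]$ by $\overline{y_m[mL-n]}$. Both operations preserve $|\hat y_m|$ on $S^1$. The \emph{trivial ambiguities} are generated by the substitutions~\eqref{eq:group} and, when $N=W$, the swap.

Theorem~III.6 of~\cite{BEE} asserts that a generic pair is determined, modulo trivial ambiguities, by fewer than $10(N+W)$ measurements, and specifically by
\begin{equation}\label{eq:old}
|\hat y[k,m]|,\qquad 0\le m<M,\quad 0\le k\le\min(2mL+1,\,10L-3).
\end{equation}
Its proof treats the frequencies $\eta_k$ in each section as distinct. For the list~\eqref{eq:old}, this means $N\ge10L-2$. We prove the theorem under a weaker condition and from a shorter list.

\begin{thm}\label{thm:main}
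Let $K=\min(4L,W)$ and $R=\lceil N/L\rceil$, and suppose that $N\ge2K-1$. Then a generic pair $(x,w)\in\C^N\times\C^W$ is determined among all pairs, modulo trivial ambiguities, by the measurements
\begin{equation}\label{eq:new}
|\hat y[k,m]|,\qquad 0\le m\le R,\quad 0\le k\le\min(2mL,\,2K-2).
\end{equation}
\end{thm}

This contains the theorem of~\cite{BEE}. Indeed, $2K-1\le8L-1\le10L-3$ and $R\le M-1$, so the hypothesis is weaker and~\eqref{eq:new} is part of~\eqref{eq:old}. Since $RL\le N+L-1$, the number of measurements in~\eqref{eq:new} is at most
\[
1+(2L+1)+(4L+1)+8L(R-2)<8N.
\]

Some lower bound on $N$ is necessary, although none is displayed in the statement in~\cite{BEE}: Example~\ref{ex:small} shows that generic uniqueness fails for $N=W=L+1\ge3$, even if all frequencies are measured. We do not classify the cases $N<2K-1$, in all of which the list~\eqref{eq:old} repeats frequencies.

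It is worth comparing the two proofs. The recursion, its normalization, and the observation that $y_0$ and $y_1$ reveal $|y_2[L]|$ are taken from~\cite{BEE}, which in turn draws on~\cite{FROG}. The analysis of incidence varieties in~\cite[Appendix~B]{BEE} is replaced by Step~2 below. That analysis concerns sections of lengths $L+1$, $2L+1$ and $3L+1$, which requires $W>3L$. Our argument treats all $W>L$ at once, and it also rules out the swap when $N>W$. We do not address the periodic model, for which about $4N+2W$ measurements suffice~\cite{BCE}, or the two-dimensional problem~\cite{FC}.

\section{Phase retrieval with partial knowledge of the entries}\label{sec:partial}

We first recall the classical description of all vectors with a given Fourier intensity; see, for instance,~\cite{BP15}. Every $f\in\C^{[0,d]}$ admits a factorization
\begin{equation}\label{eq:factor}
\hat f(\eta)=a_0\prod_{i=1}^d(a_i+b_i\eta).
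\end{equation}
For $I\subseteq[1,d]$, define $f_I\in\C^{[0,d]}$ by flipping the factors indexed by $I$:
\[
\hat f_I(\eta)=a_0\prod_{i\in[1,d]\setminus I}(a_i+b_i\eta)\prod_{i\in I}(\overline{b_i}+\overline{a_i}\eta).
\]
A factor and its flip have the same modulus on $S^1$, so $|\hat f_I|=|\hat f|$.

\begin{lem}\label{lem:flip}
If $f[0]f[d]\ne0$ and $|\hat g|=|\hat f|$, then $\hat g=c\eta^s\hat f_I$ for some $c\in S^1$, $s\in\mathbb Z$ and $I\subseteq[1,d]$.
\end{lem}

\begin{proof}
Put $p^*(\eta)=\overline{p(1/\overline\eta)}$. Then $\hat g\hat g^*=\hat f\hat f^*$ as Laurent polynomials. Hence $a_1+b_1\eta$ divides $\hat g$ or $\hat g^*$, that is, either this factor or its flip divides $\hat g$. Cancel the corresponding factors from $\hat f$ and $\hat g$, and repeat. The final quotient $q$ of $\hat g$ satisfies $qq^*=|a_0|^2$, so it is a monomial of modulus $|a_0|$.
\end{proof}

Flips also give the example announced in Section~\ref{sec:main}.

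\begin{example}\label{ex:small}
Let $N=W=L+1\ge3$. Apart from $f=y_1$, the sections have only two entries, $y_0[0]$ and $y_2[L]=f[0]f[L]/y_0[0]$. Consider the nonempty open set of pairs without zero entries for which $|a_i|>|b_i|$ for $1\le i\le L$. Keep $x[0]$ and $w[0],\dots,w[L-1]$, and change the other entries so that $y_1'=f_{\{1\}}$. Then $|\hat y'_m|=|\hat y_m|$ for all $m$. However, $|y_1'[0]|$ lies strictly between $|f[L]|$ and $|f[0]|$, whereas a trivial ambiguity would give one of these two values.
\end{example}

The first of our two tools says that the modulus of one entry excludes all nontrivial flips. Moreover, no flip multiplies this modulus by a prescribed factor other than $1$.

\begin{proposition}\label{prop:one}
Fix a finite interval $\Lambda$, an index $\ell\in\Lambda$ and a number $\rho>0$. A generic $f\in\C^\Lambda$ has the following property. If a finitely supported sequence $g$ satisfies
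\[
|\hat g|=|\hat f|\qquad\text{and}\qquad |g[\ell]|=\rho\,|f[\ell]|,
\]
then $\rho=1$, and for some $c\in S^1$ either $g=cf$, or $g[n]=c\,\overline{f[2\ell-n]}$ for all $n$.
\end{proposition}

In the second case we call $g$ a \emph{reflection of $f$ about $\ell$}. For $\rho=1$ and $g\in\C^\Lambda$, this is the theorem of Beinert and Plonka~\cite[Theorem~3.4]{BP18}. Our proof starts from flips, as theirs does, but substitutes monomials where they compare degrees case by case.

The second tool is for vectors whose Fourier intensity is only sampled at a few points.

\begin{proposition}\label{prop:few}
Let $3d\le N$, and let $\Lambda\subseteq[0,N-1]$ be an interval with $|\Lambda|>2d$. A generic $f\in\C^\Lambda$ has the following property. If $g\in\C^N$ differs from $f$ in at most $d$ entries and $|\hat g(\eta_k)|=|\hat f(\eta_k)|$ for $0\le k<3d$, then $g=f$.
\end{proposition}

This takes the place of~\cite[Proposition~IV.2]{BEE}, where the number of samples depends on the difference set of the unknown positions. Dimension counts of this kind are standard for generic frames and generic affine measurements~\cite{Balan,Gao}. To handle fixed frequencies we add the Vandermonde argument familiar from Prony's method. A related result for real signals, which uses all $N$ Fourier magnitudes when up to about a third of the entries are missing, is reported in~\cite{Bahrman}.

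\section{Proofs}\label{sec:proofs}

All exceptional sets below are semialgebraic. For such a set, it is equivalent to have measure zero, to have empty interior, and to lie in the zero set of a nonzero polynomial; see the Appendix. We also use that the preimage of a null set under a linear surjection is null.

\subsection{Proof of Theorem~\ref{thm:main}}

Since $K>L$, we have $N>2L$ and $R\ge3$. Call the section $y_m$ \emph{short} if $|\Lambda_m|\le4L$, and \emph{long} otherwise. The sections $y_0,\dots,y_3$ are short. If $y_m$ is long, then $K=4L$, so $N\ge6L$ and~\eqref{eq:new} includes all $k<6L$ for this section.

We assume the following about $(x,w)$, for $1\le m\le R$.
\begin{itemize}
\item[(a)] The entries of $x$ and $w$ are nonzero, and the moduli $|y_m[n]|$, $n\in\Lambda_m$, are distinct.
\item[(b)] The section $y_m$ has the property of Proposition~\ref{prop:one} for $\rho=1$ and all $\ell\in\Lambda_m$. If it is long, it also has the property of Proposition~\ref{prop:few} for $d=2L$.
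\item[(c)] The section $y_3$ has the property of Proposition~\ref{prop:one} for $\ell=2L$ and all $\rho$ in
\[
P(y_1)=\bigl\{\,|g[0]|/|y_1[0]|\ :\ g\in\C^{[0,L]},\ |\hat g|=|\hat y_1|\,\bigr\}.
\]
By Lemma~\ref{lem:flip}, this is a finite set of positive numbers.
\end{itemize}
These conditions are generic by Fubini's theorem. For (a) and (b), fix $w$ without zero entries; then $x\mapsto y_m$ is a linear surjection onto $\C^{\Lambda_m}$. For (c), fix nonzero values for the entries $x[n]$ with $n\le L$ and the entries $w[n]$ with $n<2L$. This fixes $y_1$, and hence $P(y_1)$. Each product $x[n]w[3L-n]$, $n\in\Lambda_3$, now has one fixed factor and one free factor, and the free factors are different variables. So $y_3\in\C^{\Lambda_3}$ is a surjective linear function of the remaining entries.

Let $(x',w')\in\C^N\times\C^W$ be any pair with the same measurements~\eqref{eq:new}. By the definition of the sections, both pairs satisfy
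\begin{equation}\label{eq:identity}
y_0[0]\,y_{m+1}[mL]=y_1[0]\,y_m[mL].
\end{equation}

\textbf{Step 0:} If $y_m$ is short, then $|\hat y'_m|^2-|\hat y_m|^2$ is a trigonometric polynomial of degree at most $D=\min(mL,K-1)$. It vanishes at $\eta_0,\dots,\eta_{2D}$, which are distinct because $N\ge2K-1$. Therefore
\begin{equation}\label{eq:short}
|\hat y'_m|=|\hat y_m|\qquad\text{for every short section with } m\le R.
\end{equation}
In particular, $|y_0'[0]|=|y_0[0]|\neq0$.

\textbf{Step 1:} The coefficient of $\eta^L$ in $|\hat y_1|^2$ is $\overline{y_1[0]}\,y_1[L]$. Hence~\eqref{eq:short} and~\eqref{eq:identity} with $m=1$ give $|y_2'[L]|=|y_2[L]|$. By (b), $y_2'$ is a unimodular multiple of $y_2$ or a reflection of $y_2$ about $L$. In the second case we swap $(x',w')$, even if $N>W$; we return to this point at the end. The swap preserves the measurements and~\eqref{eq:short}, and both vectors remain supported in $[0,N-1]$. From now on, $y_2'$ is a unimodular multiple of $y_2$.

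\textbf{Step 2:} By~\eqref{eq:identity} with $m=2$,
\[
\frac{|y_3'[2L]|}{|y_3[2L]|}=\frac{|y_1'[0]|}{|y_1[0]|}\in P(y_1).
\]
By (c), this ratio equals $1$. We can therefore apply (b) to $y_1$ with $\ell=0$. A reflection of $y_1$ about $0$ is not supported in $[0,L]$, so $y_1'$ is a unimodular multiple of $y_1$.

\textbf{Step 3:} We now apply~\eqref{eq:group} to $(x',w')$. Choose $\alpha$ and $\beta$ so that $y_0'=y_0$ and $y_1'=y_1$. Then $w'[0],\dots,w'[L-1]$ are nonzero, and we choose $\lambda$, which does not affect the sections, so that they equal $w[0],\dots,w[L-1]$. The equality $y_0'=y_0$ gives $x'[0]=x[0]$. The equality $y_1'=y_1$ then gives $w'[L]=w[L]$ and $x'[n]=x[n]$ for $1\le n\le L$.

\textbf{Step m:} Let $m\ge2$ and $\ell=(m-1)L$, and suppose that
\begin{equation}\label{eq:ind}
x'[n]=x[n]\quad\text{and}\quad w'[n]=w[n]\qquad\text{for all } n\le\ell.
\end{equation}
Step~3 established this for $m=2$. If $\ell\ge N-1$, the two pairs are equal. Otherwise $m\le R$, and $\ell,\ell+1\in\Lambda_m$. By~\eqref{eq:ind}, the sections $y_m'$ and $y_m$ agree on $[L,\ell]$. Both are supported in $[0,mL]$, so they differ in at most $2L$ entries. We claim that $y_m'=y_m$.

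If $y_m$ is long, the claim is immediate from (b). If it is short, (b) shows that $y_m'$ is a multiple of $y_m$ or a reflection of $y_m$ about $\ell$. For $m=2$ it is a multiple by Step~1. For $m\ge3$ we have $\ell-1\ge L$, so a reflection would give
\[
|y_m[\ell-1]|=|y_m'[\ell-1]|=|y_m[\ell+1]|\neq0,
\]
contrary to (a). Thus $y_m'$ is a multiple of $y_m$, and the claim follows because they share the nonzero entry at $\ell$.

For $\ell<n\le mL$, put $j=mL-n\in[0,L-1]$. Entries $n$ and $j$ of the equality $y_m'=y_m$ read
\[
x'[n]w[j]=x[n]w[j],\qquad x[j]w'[n]=x[j]w[n].
\]
Since $w[j]$ and $x[j]$ are nonzero, \eqref{eq:ind} extends to all $n\le mL$. By induction, $(x',w')=(x,w)$.

Finally, suppose that we swapped in Step~1. Then $x=x'$ is supported in $[0,W-1]$. As $x[N-1]\ne0$, this forces $N=W$, so the swap was a trivial ambiguity. \qed

\subsection{Proof of Proposition~\ref{prop:one}}

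We may assume that $\Lambda=[0,d]$ and consider only vectors $f$ without zero entries. Factor $f$ as in~\eqref{eq:factor}. By Lemma~\ref{lem:flip}, any $g$ as in the statement has the form $\hat g=c\eta^s\hat f_I$. With $\ell'=\ell-s$, we then have
\begin{equation}\label{eq:poly}
|f_I[\ell']|^2=\rho^2\,|f[\ell]|^2,
\end{equation}
and in particular $\ell'\in[0,d]$. If $(I,\ell')=(\emptyset,\ell)$, then $g=cf$. If $(I,\ell')=([1,d],d-\ell)$, then $g$ is a reflection of $f$ about $\ell$. In both cases $\rho=1$. We call these two pairs $(I,\ell')$ trivial.

Suppose that the property fails on a nonempty open set of vectors $f$. Its preimage in the space of parameters $a_i,b_i$ is nonempty and open, and each of its points satisfies~\eqref{eq:poly} for one of the finitely many nontrivial pairs. Equation~\eqref{eq:poly} is polynomial in the real and imaginary parts of the parameters. Hence, for some nontrivial pair, it holds for all values of the parameters.

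Given $J\subseteq[1,d]$, take $a_0=1$, and let the $i$th factor be $\eta$ for $i\in J$ and $1$ for $i\notin J$. A flip interchanges $1$ and $\eta$. So $\hat f=\eta^{|J|}$ and $\hat f_I=\eta^{|J\triangle I|}$, where $\triangle$ is the symmetric difference, and~\eqref{eq:poly} yields
\begin{equation}\label{eq:sets}
|J|=\ell\iff|J\triangle I|=\ell'\qquad\text{for all }J\subseteq[1,d].
\end{equation}
If $I$ were $\emptyset$ or $[1,d]$, then~\eqref{eq:sets} would make the pair trivial. So there are indices $i\in I$ and $j\in[1,d]\setminus I$.

If $0<\ell<d$, choose $J$ of size $\ell$ containing $i$ but not $j$. Replacing $i$ by $j$ preserves $|J|$ and raises $|J\triangle I|$ by two, contradicting~\eqref{eq:sets}. Thus $\ell\in\{0,d\}$. Substituting $J\triangle I$ for $J$ interchanges the roles of $\ell$ and $\ell'$, so also $\ell'\in\{0,d\}$. For the set $J$ of size $\ell$, each of $J$ and $J\triangle I$ is therefore $\emptyset$ or $[1,d]$. The same then holds for $I$, a contradiction. \qed

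\subsection{Proof of Proposition~\ref{prop:few}}

Suppose that $g$ is as in the statement and $h=g-f\ne0$. Let $S$ be the support of $h$, and let $Z=\{k\in[0,3d-1]:\hat h(\eta_k)=0\}$. There are finitely many possible pairs $(S,Z)$, so it is enough to show that the vectors $f$ giving rise to one fixed pair form a null set. Put
\[
V=\{v\in\C^S:\hat v(\eta_k)=0\text{ for all }k\in Z\},\qquad r=\dim_\C V.
\]
Then $h\in V$ and $1\le r\le|S|\le d$.

Split $[0,3d-1]$ into three blocks of $d$ consecutive indices. The numbers $\eta_1^n$, $n\in S$, are distinct, so by the Vandermonde determinant a vector $v\in\C^S$ is determined by the values $\hat v(\eta_k)$ on any one block. A vector in $V$ is therefore determined by its values at the indices of the block outside $Z$, and each block must contain at least $r$ such indices. Since $3r\ge2r+1$, we can fix a set $T\subseteq[0,3d-1]\setminus Z$ with $|T|=2r+1$.

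For $k\in T$, the number $z=\hat f(\eta_k)/\hat h(\eta_k)$ satisfies $|z+1|=|z|$, that is, $\operatorname{Re}z=-\tfrac12$. Hence $(\hat f(\eta_k))_{k\in T}$ lies in the image of the polynomial map
\[
V\times\R^T\to\C^T,\qquad (v,t)\mapsto\Bigl(\hat v(\eta_k)\bigl(-\tfrac12+\I t_k\bigr)\Bigr)_{k\in T}.
\]
The domain has real dimension $4r+1$ and the target has real dimension $4r+2$, so the image is null. The linear map $\C^\Lambda\to\C^T$, $f\mapsto(\hat f(\eta_k))_{k\in T}$, is surjective by Lagrange interpolation, because these $\eta_k$ are distinct and $|T|\le2d+1\le|\Lambda|$. Thus $f$ lies in a null set that depends only on $(S,Z)$. \qed

\appendix[Background on semialgebraic sets]

A subset of $\R^n$ is \emph{semialgebraic} if it is a finite union of sets of the form $\{p=0,\ q_1>0,\dots,q_s>0\}$, where $p,q_1,\dots,q_s$ are real polynomials. Such a piece is open if $p$ is the zero polynomial, and otherwise lies in the zero set of $p$, which is null. It follows that a semialgebraic set is measurable, and that it either has an interior point or lies in the zero set of a nonzero polynomial. This gives the equivalence used in Section~\ref{sec:proofs}.

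The Tarski--Seidenberg theorem~\cite[Section~2.2]{BCR} states that a set is semialgebraic if it can be described by finitely many polynomial equations and inequalities, logical connectives, and quantifiers over real variables. The exceptional sets in Propositions~\ref{prop:one} and~\ref{prop:few} and in conditions (a)--(c) are of this kind. In Proposition~\ref{prop:one}, the quantifier over $g$ involves only finitely many variables, since Lemma~\ref{lem:flip} confines the support of $g$ to $[\ell-|\Lambda|,\ell+|\Lambda|]$ when $f$ has no zero entries.

\end{document}
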